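# Mild solutions in discrete vector optimization. A density theorem and an approximation scheme for matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mild solution in the sense of Heyde and Löhne is a set of efficient points on which the infimum of a vector optimization problem is attained. In combinatorial problems such a set can be exponentially large. The known approximation schemes attain the infimum up to a factor $1+\varepsilon$, but they give up efficiency. We show that efficiency can be kept when a fixed number of nonnegative additive objectives is minimized over the bases of a matroid.

We first prove a discrete counterpart of the Arrow–Barankin–Blackwell theorem. Every base is approximated within the factor $1+\varepsilon$ by an efficient base which is only $O(\varepsilon^{-1}\log(2/\varepsilon))$ exchanges away from a minimizer of a weighted sum. The bound is independent of the matroid and the costs.

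We then give a deterministic algorithm, polynomial for each fixed $\varepsilon$, which computes a $(1+\varepsilon)$-approximate Pareto set consisting of efficient bases only.

## 1 Introduction

Heyde and Löhne [14] make two demands on a solution of a vector optimization problem. It has to consist of efficient points, and the infimum in the complete lattice of self-infimal sets has to be attained on it. A set with just these two properties is a *mild solution*. One of their main examples comes from the theorem of Arrow, Barankin and Blackwell [2]: for a compact convex set, the minimizers of weighted sums with positive weights form a mild solution.

In discrete problems the two demands are hard to reconcile. Weighted sums may miss large parts of the efficient frontier. Already for spanning trees with two objectives there can be exponentially many minimal values [12], and a standard reduction from subset sum shows that recognizing an efficient tree is coNP-complete.

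The usual remedy is to attain the infimum up to a factor $1+\varepsilon$. This is possible in polynomial time for spanning trees [18, 17] and, for fixed $\varepsilon$, for arbitrary matroids [10]. For spanning trees one objective can even be treated exactly [13]. These algorithms do not guarantee efficiency. Even a smallest approximating set may consist of dominated points only [4]. Other methods start from the minimizers of weighted sums and search their neighborhoods [12, 1]. However, the efficient trees need not be connected by exchanges [7], and the proximity bounds for exact matroid problems in [8] grow with the size of the costs.

We consider the minimization of a fixed number $q$ of nonnegative additive objectives over the bases of a matroid. We prove that a neighborhood of radius $O(\varepsilon^{-1}\log(2/\varepsilon))$ around the minimizers of weighted sums contains enough efficient bases to attain the infimum up to the factor $1+\varepsilon$. A radius of order $\varepsilon^{-1+1/q}$ can be necessary. We also show how to identify enough efficient bases in polynomial time for each fixed $\varepsilon$. To our knowledge, this is the first polynomial-time approximation scheme for multiobjective spanning trees whose output is guaranteed to be efficient.

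The proofs fit a convex polyhedron of maximal volume below the frontier and count, on average over its boundary, the elements on which an efficient base can deviate from a greedy one. Some tools have well-known relatives. Convex sets avoiding a discrete set are familiar from cutting plane theory [3]. Lemma 5.1 has the form of the comparison principle of Bedford and Taylor [5], and Lemma 7.1 resembles the divisible sandpile [15]. No results from these three sources are used.

Section 2 states the results. Section 3 localizes the problem, Section 4 constructs the polyhedra, and Section 5 contains the counting argument. The two main theorems are proved in Sections 6 and 7.

## 2 Solution concept and main results

We fix $q\ge2$ and put $d:=q-1$. Constants $c_1,c_2,\dots$ and the constants in $O(\cdot)$ depend only on $q$. We always assume $0<\varepsilon\le1$.

Let $M$ be a matroid on a set $E$ of $n$ elements, and let $X$ be its set of bases. Given $f:E\to\mathbb R^q_+$, put $f(B):=\sum_{e\in B}f(e)$. Our problem is:

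$$\text{Minimize } f:X\to\mathbb R^q \text{ with respect to the componentwise order.}\tag{1}$$

A base $B$ is *efficient* if no base $B'$ satisfies $f(B')\le f(B)$ and $f(B')\neq f(B)$. It is *supported* if it minimizes $w^Tf$ over $X$ for some $w$ with positive entries.

For algorithmic statements, the costs are integers, $\varepsilon$ is the reciprocal of an integer, and $M$ is given by an independence oracle. The encoding length of $(E,f)$ is denoted by $L\ge2$.

**Definition 2.1.** A set $\hat X\subseteq X$ is an *$\varepsilon$-infimizer* of (1) if for every $B_0\in X$ there is $B\in\hat X$ with $f(B)\le(1+\varepsilon)f(B_0)$. It is a *mild $\varepsilon$-solution* if, in addition, all its members are efficient.

In the lattice $(\mathcal I,\preccurlyeq)$ used in [14], the first condition reads
$$\operatorname{Inf}f[\hat X]\preccurlyeq(1+\varepsilon)\operatorname{Inf}f[X].$$
For $\varepsilon=0$ one recovers mild solutions. The $\varepsilon$-infimizers are the approximate Pareto sets of [17]. An additive version of Definition 2.1 for convex problems appears in [16].

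We use the following known result. It is obtained by applying the algorithm for multi-budgeted matroid bases in [10] to a geometric grid of budgets, as in [17].

**Theorem 2.2** ([10, 17]). *An $\varepsilon$-infimizer of (1) can be computed deterministically in time $L^{O(1/\varepsilon)}$.*

Our main results are the following.

**Theorem 2.3.** *For every base $B_0$ there are an efficient base $B$ and a supported base $B^*$ such that*
$$f(B)\le(1+\varepsilon)f(B_0)\qquad\text{and}\qquad|B\setminus B^*|=O\big(\varepsilon^{-1}\log(2/\varepsilon)\big).$$

**Theorem 2.4.** *A mild $\varepsilon$-solution of (1) can be computed deterministically in time $L^{O(\varepsilon^{-1}\log(2/\varepsilon))}$.*

The power of $1/\varepsilon$ in Theorem 2.3 cannot be lowered by more than $1/q$.

**Example 2.5.** Let $\kappa:=\lfloor(3\varepsilon)^{-1/q}\rfloor\ge2$ and $m:=\kappa^d-1$. Define $b\in\mathbb R^q$ by $b_i=\kappa^{-i}$ for $i\le d$ and $\sum_ib_i=1$. Replace each edge of a path of length $m$ by $q+1$ parallel edges, whose costs are the $q$ unit vectors and $(1+\varepsilon)b$. Supported spanning trees use only unit vectors. Let $B_0$ be the tree which uses none.

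Suppose that $f(B)\le(1+\varepsilon)f(B_0)$ and that $B$ uses $j$ unit vectors, with sum $\nu$. Then $\nu-jb\le3\varepsilon m\,b$. Since $\nu-jb$ has coordinate sum zero, $\|\nu-jb\|_\infty\le3\varepsilon m<1/\kappa$.

If $j>0$, take the least $i\le d$ such that $\kappa^i$ does not divide $j$. Then $jb_i$ has distance at least $1/\kappa$ from the integers, a contradiction. Hence $B=B_0$, which is $m$ exchanges away from every supported tree.

We recall three properties of bases of minimal scalar cost, called *optimal bases*; see [19].

- **(M1)** The $i$-th smallest cost in an optimal base is at most the $i$-th smallest cost in any base.
- **(M2)** An element of an optimal base is not spanned by the strictly cheaper elements. An element which is not spanned by the other elements of at most the same cost belongs to every optimal base.
- **(M3)** The optimal bases are the bases of a matroid.

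## 3 Localization

Put $h:=4^q$, $\eta:=1/(16qh)$ and
$$W:=\Big\{w\in\mathbb R^q\ \Big|\ w_i\ge\eta,\ \sum_iw_i=1\Big\},\qquad Z_0:=\{u\mid w^Tu\le\tfrac12\text{ for all }w\in W\}.$$
On $\mathbb R^q$ we use the coordinates
$$a(u):=(u_1-u_q,\dots,u_d-u_q)\in\mathbb R^d,\qquad y(u):=\frac1q\sum_iu_i .$$

A polyhedron $Z$ is *admissible* if it is described by a finite nonempty system $w_j^Tu\le\alpha_j$ with $w_j\in W$. Its scalarizing functional [9] has the form
$$\varphi_Z(u):=\max_j\,(w_j^Tu-\alpha_j)=y(u)-\Gamma_Z(a(u)),$$
where $\Gamma_Z:\mathbb R^d\to\mathbb R$ is concave. Thus the boundary of $Z$ is the graph of $\Gamma_Z$.

We fix a base $B_0$. Multiplying the objectives by positive numbers does not affect any of the notions in Section 2.

**Lemma 3.1.** *There is a number $R\geq1$ with $R=O(\varepsilon^{-1}\log(2/\varepsilon))$ such that, after a positive rescaling of the objectives, some base $B_1$ has the following properties. Here $U:=f[X]-f(B_1)+\mathbb R^q_+$.*

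*(i) $\|f(B_1)\|_1\le R$.*

*(ii) No $u\in U\cap Z_0$ satisfies $-h-1\le y(u)\le-h$.*

*(iii) If $B$ is a base, $u=f(B)-f(B_1)\in Z_0$ and $y(u)\ge-h-1$, then $f(B)\le(1+\varepsilon)f(B_0)$.*

*The base $B_1$ and rational scaling factors can be computed in time $L^{O(R)}$.*

*Proof.* If $f_i(B_0)>0$, scale $f_i$ so that $f_i(B_0)=1$. Otherwise, scale it so that all its positive values exceed $2$. For (iii) it is then enough to show that $f_i(B)\le1+\varepsilon$ for all $i$.

Let $\delta<1$ be the largest power of $1/2$ with $q\delta(2+\log(1/\delta))\le\varepsilon$. Put
$$R:=2q/\delta,\qquad\sigma(s):=\max\{1-s,\delta\},\qquad\chi(s):=\int_0^s\frac{dt}{\sigma(t)},\qquad\Psi(u):=\sum_i\chi(u_i).$$
Let $B_1$ minimize $\Psi\circ f$ over $X$ up to an error of $1$, and write $b:=f(B_1)$. We have $\chi(1)=1+\log(1/\delta)$ and $\chi(b_i)\le q\chi(1)+1$. Since $\chi$ has slope $1/\delta$ beyond $1$, this gives
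$$b_i+\sigma(b_i)=\max\{1,b_i+\delta\}\le1+\varepsilon.\tag{2}$$
In particular, the costs of an exact minimizer are at most $2$. Every $\delta/(4q)$-infimizer therefore contains a minimizer up to an error of $1/2$. So $B_1$ can be found by Theorem 2.2 and approximate evaluation of $\Psi$.

Now divide $f_i$ by $\sigma(b_i)\ge\delta$. Then (i) holds. As $\sigma$ is $1$-Lipschitz,
$$\chi(s+\sigma(s)t)-\chi(s)\le-\log(1-t)\qquad\text{for all }t<1.$$
By the choice of $B_1$, it follows that $\prod_i(1-u_i)\le\exp(1)$ for every $u\in U$ whose coordinates are less than $1$.

Let $u\in Z_0$ with $y(u)\ge-h-1$. The vertices of $W$ give $q\eta\,y(u)+(1-q\eta)u_i\le1/2$, whence $u_i\le3/4$ for all $i$. Together with (2), this proves (iii). If also $y(u)\le-h$, then some $u_i$ is at most $-h$, and $\prod_i(1-u_i)>4^{-d}h=4$. Hence $u\notin U$, which proves (ii). □

From now on $f$ denotes the rescaled costs. Choose $0<\tau\le1/4$ such that
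$$\eta\,\|f(B)-f(B')\|_1>2\tau\qquad\text{whenever }f(B)\ne f(B').\tag{3}$$
For rational data, $\tau$ can be chosen of polynomial encoding length.

We perturb the costs to $g(e)\ge f(e)$ with $\sum_e\|g(e)-f(e)\|_1\le\tau$. An element $e$ is *tied* for $w$ if $w^Tg(e)=w^Tg(e')$ for some $e'\ne e$. We can arrange that
$$\text{for every }w\neq0\text{, at most }2d\text{ elements are tied.}\tag{4}$$

To this end, choose the points $g(e)$ successively. Avoid every affine subspace $g(e')+H$, where $e'$ is an earlier element and $H$ is spanned by at most $d$ differences of earlier points. There are polynomially many such subspaces, so a grid search in a small cube finds $g(e)$ in polynomial time.

Given $w$, subtract the first point of each tie class from the later ones. By construction, the first $q$ of these differences would be linearly independent. All of them are orthogonal to $w$, so there are at most $d$. This proves (4).

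Put
$$p(B):=g(B)-f(B_1)\in U,\qquad S:=\{p(B)\mid B\in X,\ p(B)\in Z_0,\ y(p(B))\ge-h\}.$$
Note that $p(B_1)\in[0,\tau]^q$ belongs to $S$. For $S'\subseteq S$, a polyhedron is *$S'$-free* if its interior does not meet $S'$.

**Lemma 3.2.** *Let $Y$ be admissible and $S$-free. If $p(B)\in S$ and $\varphi_Y(p(B))\le\tau$, then $B$ is efficient and $f(B)\le(1+\varepsilon)f(B_0)$.*

*Proof.* The inequality follows from Lemma 3.1(iii). Suppose that $f(B')\le f(B)$ and $f(B')\ne f(B)$. By (3),
$$w^Tp(B')<w^Tp(B)-\tau\qquad\text{for all }w\in W.$$
Hence $p(B')\in Z_0\cap\operatorname{int}Y$. The segment from $p(B)$ to $f(B')-f(B_1)$ lies in $U\cap Z_0$. By Lemma 3.1(ii) we have $y>-h$ along it. Thus $y(p(B'))>-h$ and $p(B')\in S$, a contradiction. □

## 4 Free polyhedra

Put
$$Z_-:=\{u\in Z_0\mid y(u)\le-q(h+1)\},\qquad D:=\{u\in Z_0\mid y(u)\ge-q(h+1)\}.$$
Every polyhedron between $Z_-$ and $Z_0$ has the same recession cone as $Z_0$ and is therefore admissible. The set $D$ is a simplex. Fix an integer $\rho=O(1)$ with $a(D)\subseteq[-\rho,\rho]^d$, and let $Q:=[-3\rho,3\rho]^d$.

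Lebesgue measure on $\mathbb R^d$ is denoted by $|\cdot|$. The *area* of a facet $F$ is $|F|:=|a(F)|$. For $1/\gamma\in\mathbb N$, the *$\gamma$-grid* is the partition of $Q$ into cubes of side $\gamma$. The boundary of a convex subset of $Q$ meets grid cubes of total volume $O(\gamma)$. The *$\gamma$-grid measure* puts mass $\gamma^d$ at the center of each cube.

Let $Z$ be a polyhedron with $Z_-\subseteq Z\subseteq Z_0$, let $S'\subseteq S$, and let $\mu$ be Lebesgue measure or a grid measure. We consider the problem:

$$\text{Maximize }\int_Q\Gamma_Y\,d\mu\ \text{ over the }S'\text{-free polyhedra }Y\text{ with }Z_-\subseteq Y\subseteq Z.\tag{5}$$

Every feasible polyhedron is contained in one of the form
$$Y=Z\cap\bigcap_{p\in S'}\{u\mid w_p^Tu\le w_p^Tp\},\tag{6}$$
where $w_p\in W$ and each half-space contains $Z_-$. These vectors $w_p$ range over nonempty polytopes. Moreover, $\Gamma_Y(x)$ is a minimum of affine functions of them. Hence (5) has a maximizer of the form (6). For a grid measure, it is found by linear programming.

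A facet of $Y$ is *new* if it is not contained in the boundary of $Z$. A new facet lies in $D$, and its relative interior lies in $\operatorname{int}Z$.

Put $\lambda:=1/(q(q+1))$. A point $p$ is *central* in a facet $F$ if
$$p\in\lambda z+(1-\lambda)F\qquad\text{for all }z\in F.$$
Such a point lies in the relative interior of $F$,and $p+\lambda(F-F)\subseteq F$.

**Lemma 4.1.** *Let $Y$ be a maximizer of (5).*

*(i) For Lebesgue measure, every new facet has a central point which belongs to $S'$. For the $\gamma$-grid measure, this holds for every new facet of area at least $c_1\gamma$.*

*(ii) If $Z=Z_0$ and $p(B_1)\in S'$, the new facets have total area at least $4^{-d}$.*

*Proof.* (i) Let $F$ be a new facet, and let $\ell$ be the affine function whose graph contains it. Write $\Gamma_Y=\min\{\ell,\Gamma^\circ\}$, where $\Gamma^\circ$ is the minimum of $\Gamma_Z$ and the affine functions of the other facets.

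Consider a concave polyhedral function $\psi$ on $\mathbb R^d$ such that
$$\psi\le0\text{ on }a(F\cap S'),\qquad\psi>0\text{ on }a(F\cap Z_-).\tag{7}$$
For small $\theta>0$, the function $\min\{\ell+\theta\psi,\Gamma^\circ\}$ defines a feasible polyhedron. It is $S'$-free by the first condition in (7), since $S'$ is finite. To see that it contains $Z_-$, note that $\ell-\Gamma_{Z_-}$ is nonnegative, vanishes only on $a(F\cap Z_-)$, and grows linearly at infinity because $F$ is bounded.

Differentiating the objective at $\theta=0$ gives
$$\int_{a(F)}\psi\,dx\le0\tag{8}$$
for Lebesgue measure. For the grid measure, (8) holds with right-hand side $O(\gamma)$, provided that $|\psi|=O(1)$ on $a(F)$. Indeed, the boundary of $a(F)$ has grid measure $O(\gamma)$, and the two measures differ by $O(\gamma)$ on each convex set $a(F)\cap\{\psi>s\}$.

Let $o$ be the centroid of $F$. By Minkowski's classical estimate,
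$$o\in\tfrac1qz+\tfrac dqF\qquad\text{for all }z\in F.\tag{9}$$
If $F$ met $Z_-$, then (9) and the bound $y\le1/2$ on $Z_0$ would give $y(o)\le-h-1/2$. The function $\psi=-\ell-h$ would satisfy (7) and have mean at least $1/2$ on $a(F)$. This contradicts (8), or its grid version if $c_1$ is large enough. Hence $F\cap Z_-=\emptyset$.

Now let $\pi$ be the gauge of $a(F)$ with center $a(o)$, and take $\psi=q/(q+1)-\pi$. Its mean on $a(F)$ is $q/(q+1)-d/q=\lambda$. So (7) must fail, and some $p\in S'$ lies in $\frac1{q+1}o+\frac q{q+1}F$. By (9), this point is central.

(ii) The function $\Gamma_{Z_0}-\Gamma_Y$ is at least $1/4$ at $a(p(B_1))$, and it is $2$-Lipschitz in the maximum norm. It is therefore positive on an open cube of side $1/4$. This cube is covered by projections of new facets. □

## 5 Counting exchanges

Let $E':=\{e\in E\mid\|g(e)\|_1\le1\}$. Let $M'$ be the restriction of $M$ to $E'$, and let $r$ be its rank. Put
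$$\Lambda:=4/\lambda,\qquad a_e:=\Lambda\,a(g(e)).$$

A Borel function $\Gamma:\mathbb R^d\to\mathbb R$ and a point $t\in\mathbb R^d$ define scalar costs
$$c_t(e):=\Lambda\,y(g(e))-\Gamma(t+a_e),\qquad e\in E'.$$
Choose, measurably in $t$, a convex combination $\xi_t$ of incidence vectors of $c_t$-optimal bases of $M'$. We call
$$N(x):=\sum_{e\in E'}\xi_{x-a_e}(e)-r$$
an *excess function* of $\Gamma$. It satisfies $|N|\le n$. For bounded measurable $V\subseteq\mathbb R^d$, translation invariance gives
$$\int_VN\,dx+r|V|=\int_{\mathbb R^d}\xi_t(E_t(V))\,dt,\qquad E_t(V):=\{e\in E'\mid t+a_e\in V\}.\tag{10}$$
The statements of this section hold for every choice of $\xi_t$.

**Lemma 5.1.** *Let $N_1,N_2$ be excess functions of $\Gamma_1,\Gamma_2$, and let $\vartheta\in\mathbb R$. If $V=\{\Gamma_2-\Gamma_1>\vartheta\}$ is bounded, then*
$$\int_VN_1\,dx\le\int_VN_2\,dx.$$

*Proof.* Fix $t$. The two cost functions satisfy $c^1=c^2+b$, where $E_t(V)=\{e\mid b(e)>\vartheta\}$. By (10), it suffices to show that a $c^1$-optimal base has at most as many elements in this set as a $c^2$-optimal base.

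By (M3), the optimal bases for $c^2+sb$ form a matroid $M_s$. It changes at only finitely many values of $s$. Immediately after a value $s$, the optimal bases are the bases of $M_s$ with minimal $b$-cost. Immediately before $s$, they are those with maximal $b$-cost.

By (M1), the former have the least and the latter the greatest number of elements in $E_t(V)$ among all bases of $M_s$. Hence this number cannot increase with $s$. □

**Lemma 5.2.** *Let $Z$ be admissible, and let $N$ be an excess function of $\Gamma_Z$. Then*
$$\int_Q(N+2d)\,dx\le c_2R.$$

*Proof.* Take a base of $M'$ which is optimal for the costs $\|g(e)\|_1$, and let $s_1\le\dots\le s_r\le1$ be its costs. The greedy algorithm extends it to an optimal base of $M$. Hence
$$\sum_is_i\le\|g(B_1)\|_1\le R+1.$$

If $z$ is the boundary point of $Z$ over $t$, then $c_t(e)+\Gamma_Z(t)=\varphi_Z(z+\Lambda g(e))$. Since the normals of $Z$ lie in $W$,
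$$\eta\Lambda\|g(e)\|_1\le c_t(e)+\Gamma_Z(t)\le\Lambda\|g(e)\|_1.$$
By (M1), the $i$-th cheapest element $e$ of any $c_t$-optimal base satisfies $\|a_e\|_\infty\le\Lambda s_i/\eta$. It can belong to $E_t(Q)$ only if $\|t\|_\infty\le3\rho+\Lambda s_i/\eta$. Thus (10) gives
$$\int_QN\,dx\le\sum_{i=1}^r\Big((6\rho+2\Lambda s_i/\eta)^d-(6\rho)^d\Big)=O\Big(\sum_is_i\Big).$$
As $|Q|=O(1)$, the assertion follows. □

For $w\in W$, let $B_w$ be the greedy base of $M$ for the costs $w^Tg(e)$, with ties broken by a fixed order. A *move* of a base $B$ is a vector $g(e')-g(e)$ such that $e\in B\cap E'$, $e'\in E'\setminus B$, and $B-e+e'$ is a base.

**Lemma 5.3.** *Let $Z$ be admissible, and let $N$ be an excess function of $\Gamma_Z$. Let $z$ lie in the relative interior of a facet with normal $w\in W$.*

*(i) $N(a(z))\ge-2d$.*

*(ii) Suppose that $p(B)\in S$ and that $z+\frac\Lambda2u\notin\operatorname{int}Z$ for every move $u$ of $B$. Then*
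$$|B\setminus B_w|\le N(a(z))+c_3R.$$

*Proof.* Let $e\in E'$ be untied for $w$, and put $t:=a(z)-a_e$. For $e'\in E'\setminus\{e\}$ and $u:=g(e')-g(e)$ we have
$$c_t(e')-c_t(e)=\varphi_Z(z+\Lambda u)\ge\Lambda w^Tu.$$
So $c_t(e')\le c_t(e)$ implies $w^Tg(e')<w^Tg(e)$.

Suppose that $e$ belongs to $B_w$ or to a base of $M'$ which is optimal for $w^Tg$. Then (M2) yields $\xi_t(e)=1$. Together with (4), this proves (i).

Now assume the hypotheses of (ii), and let $e\in B$. We claim that every $e'$ with $c_t(e')\le c_t(e)$ is spanned by $B-e$. Otherwise $u$ is a move of $B$. The convex function $s\mapsto\varphi_Z(z+su)$ is then zero at $0$, nonnegative at $\Lambda/2$ and nonpositive at $\Lambda$. Hence it vanishes on $[0,\Lambda]$. Near $0$ it equals $s\,w^Tu$, so $e$ is tied, a contradiction. By (M2) we again obtain $\xi_t(e)=1$.

It follows that
$$N(a(z))+r\ge|(B\cup B_w)\cap E'|-2d.$$
Moreover, $|B\cup B_w|\ge r+|B\setminus B_w|$. Finally, the elements outside $E'$ are bounded by
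$$|B\setminus E'|\le\|g(B)\|_1\le R+q,\qquad|B_w\setminus E'|\le\frac{w^Tg(B_w)}\eta\le\frac{R+1}\eta.$$
These estimates prove (ii). □

Central points supply the hypothesis of Lemma 5.3(ii) on their whole facet.

**Lemma 5.4.** *Let $Y\subseteq Z_0$ be an $S$-free admissible polyhedron, and let $p(B)\in S$ be central in a facet $F$. Then $z+su\notin\operatorname{int}Y$ for all $z\in F$, all $s\ge1/\lambda$ and all moves $u$ of $B$.*

*Proof.* Otherwise $z+u/\lambda\in\operatorname{int}Y$. Write $p(B)=\lambda z+(1-\lambda)z'$ with $z'\in F$. Then
$$p(B)+u=\lambda(z+u/\lambda)+(1-\lambda)z'\in\operatorname{int}Y.$$
This point is $p(B')$ for a base $B'$. Since the removed element lies in $E'$, we have $y(p(B'))\ge-h-1$. Lemma 3.1(ii) now gives $p(B')\in S$, a contradiction. □

## 6 A density theorem for matroids

*Proof of Theorem 2.3.* Choose $g$ so close to $f$ that all the bases $B_w$, $w\in W$, are supported for $f$. This is possible because $X$ is finite and $W$ is compact.

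Let $Y$ maximize (5) for $Z=Z_0$, $S'=S$ and Lebesgue measure. Let $N$ be an excess function of $\Gamma_Y$. By Lemmas 4.1(ii), 5.2 and 5.3(i), there is a point $z$ in the relative interior of a new facet $F$ with
$$N(a(z))\le4^dc_2R.$$

By Lemma 4.1(i), some $p(B)\in S$ is central in $F$. Lemma 3.2 shows that $B$ is efficient and $f(B)\le(1+\varepsilon)f(B_0)$. If $w$ is the normal of $F$, Lemmas 5.4 and 5.3(ii) give
$$|B\setminus B_w|\le(4^dc_2+c_3)R.\qquad\square$$

## 7 Computation of mild ε-solutions

Theorem 2.3 tells us where to look for efficient bases, but not how to recognize them. A base which is undominated within a list of candidates may be dominated by a base outside the list. We shall construct a polyhedron from the candidates alone and compute a small region which contains almost all the error caused by the other bases.

Put
$$K_0:=1+\lceil8\cdot4^d\lambda^{-d}c_2R\rceil,\qquad K:=K_0+2+\lceil c_3R\rceil.$$
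The *candidates* are $B_1$ and all bases $B$ with $|B\setminus B_w|\le K$ for some $w\in W$.

The base $B_w$ depends only on the face containing $w$ in the arrangement of the hyperplanes $w^T(g(e)-g(e'))=0$. This arrangement has polynomially many faces. Hence the candidates can be listed in time $L^{O(R)}$.

Let $S'$ consist of the points $p(B)\in S$ which come from candidates, and put $m:=|S'|+q$. We solve (5) for $Z=Z_0$, this set $S'$, and a grid measure of mesh $\gamma_0$ with $c_1\gamma_0\le4^{-d}/(2m)$. The result is a polyhedron $Z'$ with at most $m$ facets. Write $\Gamma':=\Gamma_{Z'}$.

The excess of $\Gamma'$ is small on average, but it may be concentrated. The next lemma spreads it out. Put $\bar v:=4qh$.

**Lemma 7.1.** *In time polynomial in $L$, the encoding length of $Z'$ and $1/\gamma$, one can compute $v:\mathbb R^d\to[0,\bar v]$ with the following properties. It vanishes outside $Q$ and has a constant value $v_P$ on each cube $P$ of the $\gamma$-grid. Some excess function $N_v$ of $\Gamma'-v$ satisfies*
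$$\int_PN_v\,dx\ge(K_0-1)|P|\quad\text{if }v_P>0,\qquad\int_PN_v\,dx\le(K_0+1)|P|\quad\text{if }v_P<\bar v.\tag{11}$$

*Proof.* Let $c_t^v$ denote the costs associated with $\Gamma'-v$. Cover $\bigcup_{e\in E'}(Q-a_e)$ by the cubes $T$ of a finer grid of mesh $\gamma'$ which meet it. Let $t_T$ be the center of $T$. Maximize
$$\sum_T|T|\min_Bc^v_{t_T}(B)-(r+K_0)\sum_P|P|\,v_P$$
subject to $0\le v_P\le\bar v$, where $B$ ranges over the bases of $M'$.

This function is concave and piecewise linear. The greedy algorithm provides its values and supergradients. An exact maximizer can therefore be computed in polynomial time [11].

The optimality conditions give convex combinations $\xi_T$ of $c^v_{t_T}$-optimal bases such that
$$\sum_T|T|\,\xi_T(E_{t_T}(P))-(r+K_0)|P|\tag{12}$$
is nonnegative if $v_P>0$ and nonpositive if $v_P<\bar v$.

Consider the following hyperplanes in $t$-space:

- those bounding the sets $P-a_e$ and $a(F)-a_e$, where $F$ is a facet of $Z'$;
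- the zero sets of the nonconstant affine pieces of the functions $t\mapsto c^v_t(e)-c^v_t(e')$.

Their number is bounded by a polynomial in $n$, $m$ and $1/\gamma$, regardless of $v$ and $\gamma'$. Each meets cubes $T$ of total volume $O(n\gamma')$. Hence we can choose $\gamma'$ in advance, with $1/\gamma'$ polynomially bounded, so that the cubes meeting any of these hyperplanes have total volume at most $\gamma^d/n$.

On every other cube $T$, neither the sets $E_t(P)$ nor the optimal bases depend on $t$. There we put $\xi_t:=\xi_T$. Elsewhere we use greedy bases. By (10), the quantity (12) differs from $\int_PN_v\,dx-K_0|P|$ by at most $\gamma^d=|P|$. □

Let $G:=\{v>0\}$, and let $N'$ be an excess function of $\Gamma'$. By (11) and Lemmas 5.1, 5.2 and 5.3(i),
$$(K_0-1)|G|\le\int_GN_v\,dx\le\int_GN'\,dx\le c_2R.$$
Consequently,
$$|G|\le\lambda^d4^{-d}/8.\tag{13}$$

For the analysis only, let $Y$ maximize (5) for $Z=Z'$, the full set $S$, and Lebesgue measure. The gap $\Delta:=\Gamma'-\Gamma_Y$ measures the effect of the bases which were not listed.

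**Lemma 7.2.** *We have*
$$|\{\Delta>\tau\}\setminus G|\le c_4\,n\sqrt{m\gamma\log(1/\tau)}.$$

*Proof.* (i) We first embed $Y$ in a family of polyhedra. Write the inequalities of its new facets $F_j$ as
$$w_j^Tu\le\alpha_j-\beta_j,\qquad\text{where }\ \alpha_j=\max_{u\in Z'}w_j^Tu=w_j^Tz_j,\quad z_j\in Z',\quad\beta_j>0.$$
For $1\le s\le2$, put
$$Y_s:=\{u\in Z'\mid w_j^Tu\le\alpha_j-s\beta_j\text{ for all }j\},\qquad\Delta_s:=\Gamma'-\Gamma_{Y_s}.$$
Then $Y_1=Y$.

Let $z'(x)$ be the boundary point of $Z'$ over $x$, and put $b_j(x):=\alpha_j-w_j^Tz'(x)$. This function is convex and nonnegative, vanishes at $a(z_j)$, and is affine on each projected facet of $Z'$. We have
$$\Delta_s=\max\Big\{0,\ \max_j\,(s\beta_j-b_j)\Big\}.$$
Thus $\Delta_s$ is convex on each projected facet of $Z'$, and $\Delta_s/s$ is nondecreasing in $s$.

Since $\beta_j\le\max\Delta\le q(h+1)+1/2$, we have $\Delta_s<\bar v$. Furthermore, $\{b_j<\beta_j\}\subseteq a(D)$. By convexity, $\{b_j<s\beta_j\}$ lies in the image of this set under the dilation with center $a(z_j)$ and ratio $s$. Hence $\Delta_s$ vanishes outside $Q$.

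(ii) We show that any excess function $N_s$ of $\Gamma_{Y_s}$ satisfies
$$N_s\ge K_0+2\qquad\text{almost everywhere on }\{\Delta_s>0\}.\tag{14}$$
Almost every point of this set is $a(z)$, where $z$ lies in the relative interior of a facet $w_j^Tu=\alpha_j-s\beta_j$ of $Y_s$.

By Lemma 4.1(i), some $p(B)\in S$ is central in $F_j$. It lies in $\operatorname{int}Z'$, so $B$ is not a candidate. Therefore $|B\setminus B_{w_j}|>K$.

The map $u\mapsto z_j+(u-z_j)/s$ sends $Y_s$ into $Y$ and $z$ into $F_j$. Since $\Lambda/(2s)\ge1/\lambda$, Lemma 5.4 shows that $z+\frac\Lambda2u\notin\operatorname{int}Y_s$ for every move $u$ of $B$. Now (14) follows from Lemma 5.3(ii).

(iii) Put $V_s:=\{\Delta_s>v+\tau\}\subseteq Q$. Let $C_s$ be the union of the $\gamma$-grid cubes which meet both $V_s$ and its complement. A cube contained in $V_s$ has $v_P<\bar v$. By (14), Lemma 5.1 and (11),
$$(K_0+2)|V_s|\le\int_{V_s}N_s\,dx\le\int_{V_s}N_v\,dx\le(K_0+1)|V_s|+n|C_s|.$$
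Since $\{\Delta>\tau\}\setminus G\subseteq V_s$, we obtain
$$|\{\Delta>\tau\}\setminus G|\le n|C_s|\qquad\text{for every }s\in[1,2].\tag{15}$$

(iv) It remains to find $s$ for which $C_s$ is small. Put $\theta:=\sqrt{m\gamma\log(1/\tau)}$. We may assume $\theta<1$. Consider the levels $\tau(1+\theta)^i$, $i\ge0$, up to the first one exceeding $\bar v$. There are $O(\theta^{-1}\log(1/\tau))$ of them.

Within $Q$, each corresponding sublevel set of $\Delta_s$ is a union of at most $m$ convex sets. The cubes meeting the boundary of any of these convex sets have total volume
$$O\big(m\gamma\,\theta^{-1}\log(1/\tau)\big)=O(\theta).$$

On any other cube $P\subseteq C_s$, all values of $\Delta_s$ lie between the same two consecutive levels, and so does $v_P+\tau$. At the center $x_P$ we thus have
$$(1+\theta)^{-1}\le\frac{\Delta_s(x_P)}{v_P+\tau}\le1+\theta.$$
As $\Delta_s/s$ is nondecreasing, any two parameters $s$ with this property have ratio at most $(1+\theta)^2$. For fixed $P$, they therefore lie in an interval of length at most $6\theta$.

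Averaging over $s\in[1,2]$ gives a parameter with $|C_s|=O(\theta)$. The assertion follows from (15). □

*Proof of Theorem 2.4.* Choose $\gamma$, with $1/\gamma$ polynomial in $n$, $m$ and $\log(1/\tau)$, so that the bound of Lemma 7.2 is less than $\lambda^d4^{-d}/(8m)$. Compute $v$ and $G$.

By Lemma 4.1(ii), the new facets of $Z'$ with area at least $4^{-d}/(2m)$ have total area at least $4^{-d}/2$. By (13), one of them satisfies
$$|a(F)\cap G|\le\lambda^d|F|/4.$$
By Lemma 4.1(i), it has a central point $p(B)\in S'$. Since the dimension is fixed, such a facet $F$ and such a candidate $B$ can be found in time $L^{O(R)}$.

We claim that $\varphi_Y(p(B))=\Delta(a(p(B)))\le\tau$. Suppose not. The set
$$a\big(p(B)+\lambda(F-F)\big)\subseteq a(F)$$
is symmetric about $a(p(B))$ and has measure at least $\lambda^d|F|$. Since $\Delta$ is convex on $a(F)$, it exceeds $\tau$ on at least half of this set. Hence
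$$|\{\Delta>\tau\}\setminus G|\ge\lambda^d|F|/4\ge\lambda^d4^{-d}/(8m),$$
contrary to the choice of $\gamma$.

By Lemma 3.2, $B$ is efficient and $f(B)\le(1+\varepsilon)f(B_0)$. Finally, apply this procedure with accuracy $\varepsilon/3$ to each member $B_0$ of an $\varepsilon/3$-infimizer obtained from Theorem 2.2. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the resulting bases form a mild $\varepsilon$-solution. □

## 8 Final Remarks

In comparison with Theorem 2.2, exact efficiency costs a factor $O(\log(2/\varepsilon))$ in the exponent of the running time. A running time polynomial in $L$ and $1/\varepsilon$ is impossible in the oracle model, even for $\varepsilon$-infimizers. It would give a pseudopolynomial algorithm for finding a base of prescribed weight, and no such algorithm exists [6]. Our method does not decide whether mild $\varepsilon$-solutions for spanning trees can be computed in fully polynomial time.

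Theorem 2.4 also applies to the choice of a single compromise. Let $\Phi:\mathbb R^q_+\to\mathbb R_+$ be nondecreasing and positively homogeneous, for instance the maximum of the objectives. The best member of a mild $\varepsilon$-solution minimizes $\Phi\circ f$ within the factor $1+\varepsilon$ and is efficient. One computed set serves all such functions.

The proofs use that nonnegative costs are minimized, most directly in Lemmas 3.1 and 5.2. We make no claim for the corresponding maximization problem.
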